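# A Sharp Threshold for Spurious Equilibria of Quantile ADDQ in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive distributional double Q-learning (ADDQ) bootstraps from a mixture of two learned return distributions. Its categorical version is known to learn $Q^*$. We ask how much of this guarantee survives in the tabular quantile version with $m$ atoms, rewards in $[-1,1]$ and horizon $H=1/(1-\gamma)$.

In a deterministic MDP one atom represents the optimal return exactly. Nevertheless, the largest $m$ for which the quantile loss can have a spurious equilibrium is $(1+o(1))H^2$. Above this threshold, the iteration that minimises the loss exactly converges to $Q^*$ from every initialisation. For $2\le m\le(1-o(1))H^2$, a two-state MDP has an equilibrium with value error $H-1$. It traps the online algorithm when that is started nearby with small step sizes and a small Huber parameter. The quantile versions of Q-learning and double Q-learning have no such equilibrium.

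In stochastic MDPs with $H$ and $m/H$ large, the worst-case error of an equilibrium has order $\min\{H,H^3/m\}$, compared with at most $H^2/m$ for quantile Q-learning.

## 1 Introduction

Double Q-learning (van Hasselt, 2010) counters overestimation by letting one table select an action and a second table evaluate it. Since this can underestimate, it is natural to interpolate between the two targets, as in Zhang et al., 2017. Birr et al., 2024 do so with distributional critics. Their algorithm ADDQ mixes two return distributions with a weight computed from left-truncated variances. For the categorical parametrisation they prove convergence to $Q^*$ whenever the weights of the two critics agree asymptotically (see also Döring et al., 2025). The proof uses that the categorical projection preserves means (Lyle et al., 2019). The quantile projection of Dabney et al., 2018 does not, and the quantile version of ADDQ was proposed without a guarantee.

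For one critic and a fixed policy the effect of this projection is well understood. Rowland et al., 2024 prove convergence of quantile temporal-difference learning. They also show that non-unique quantiles lead to sets of fixed points, and that an extreme atom can bootstrap from itself. Both observations enter our first example. The value error at a fixed point is at most $H^2/m$ (Rowland et al., 2023, Proposition 4.1), and worst-case examples are given in arXiv:2612.18265.

For two scalar critics, Xiong et al., 2020 and Zhao et al., 2021 obtain finite-time bounds by first controlling the difference of the tables. Ren et al., 2021 show that externally added noise can give double Q-learning several approximate fixed points. In our examples no noise is added. The disagreement of the critics produces the projection errors that sustain it.

One might expect deterministic MDPs to be harmless, since their optimal returns are point masses. Consider the following example.

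**The two-room MDP.** There are two states $s_A,s_B$ and two actions $a_A,a_B$. Action $a_X$ leads to $s_X$. Staying in a room pays $1$ and changing rooms pays $-1$.

We show that quantile ADDQ can remain forever at tables for which critic $A$ prefers room $A$ and critic $B$ prefers room $B$. For $\gamma=0.99$ this is possible for every $2\le m\le6700$. For $m\ge12700$ no deterministic MDP has a spurious equilibrium of the quantile loss.

More generally, we (i) locate this threshold, including its leading constant, (ii) show that it disappears if atoms are averaged instead of mixed, and (iii) find the order of the worst equilibrium error in stochastic MDPs, where averaging does not improve it.

## 2 Problem setting and heuristics

Fix a finite MDP with rewards in $[-1,1]$ and discount factor $\gamma\in(0,1)$. Put
$$H=\frac1{1-\gamma},\qquad G=\gamma H=H-1.$$
The MDP is *deterministic* if both rewards and transitions are. Norms are maximum norms unless indicated otherwise.

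For $x\in\mathbb R^m$ write $\eta_x=\frac1m\sum_i\delta_{x_i}$, and let $\bar x$ be its mean. A table $\theta$ holds a vector $\theta^X(s,a)\in\mathbb R^m$ for each critic $X\in\{A,B\}$ and each pair $(s,a)$. The associated distribution and mean are $\eta^X(s,a)$ and $Q^X(s,a)$. The other critic is denoted by $X'$.

Given a weight $\beta=\beta^X(s,a)\in[0,1]$, the target $\hat\eta^X(s,a)$ is the law of $R+\gamma Z$. Here $(R,S')$ is a transition from $(s,a)$ and, conditionally on it,
$$Z\sim\beta\,\eta^X(S',a^*)+(1-\beta)\,\eta^{X'}(S',a^*),\qquad a^*\in\arg\max_{a'}Q^X(S',a').\tag{1}$$
Thus $\beta=1$ gives quantile Q-learning and $\beta=0$ gives quantile double Q-learning.

Algorithm 2 of Birr et al., 2024 forms the mixture (1), but then denotes the result as a measure with $m$ atoms. We take the loss with respect to the full mixture, as in their minimisation problem. We also treat the *averaged variant*, in which $Z$ is uniform on the $m$ numbers $\beta\theta_j^X(S',a^*)+(1-\beta)\theta_j^{X'}(S',a^*)$. Their actor-critic method averages atoms in this way.

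**Choice of weights:** The left-truncated variance is
$$\mathrm{LTV}(x)=\frac1{\lceil m/2\rceil}\sum_{i\ge\lceil m/2\rceil}(x_i-x_{\lceil m/2\rceil})^2.$$
Average it over the two critics at $(s,a)$, and divide by the mean of this quantity over the actions in $s$. The *LTV rule* of Birr et al., 2024 gives both critics the weight $3/4$ if this ratio is below $0.75$, the weight $1/4$ if it is above $1.25$, and $1/2$ otherwise. If the ratio is undefined, any of these weights may be used.

**Algorithms:** Let $\tau_i=\frac{2i-1}{2m}$. The minimisers of the quantile loss for a target $\nu$ form the set
$$\Pi(\nu)=\{x\in\mathbb R^m:\ \nu((-\infty,x_i))\le\tau_i\le\nu((-\infty,x_i])\text{ for all }i\}.$$
The *fitted iteration* chooses, for both critics and all pairs,
$$\theta_{n+1}^X(s,a)\in\Pi\big(\hat\eta_n^X(s,a)\big),$$
with targets computed from $\theta_n$. It is the tabular idealisation of training against frozen target networks.

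An *equilibrium* is a table with $\theta^X(s,a)\in\Pi(\hat\eta^X(s,a))$ everywhere, for its own targets and weights $\beta^A=\beta^B$. In a deterministic MDP we call it *spurious* if some atom differs from $Q^*(s,a)$.

The *online algorithm* is their Algorithm 2. At time $t$ it picks a pair, a critic and a step size $\alpha_t\ge0$, draws a fresh transition, and updates the $m$ atoms by
$$\theta_i\leftarrow\theta_i+\alpha_t\,\mathbb E_Z\big[\psi_i(R+\gamma Z-\theta_i)\big].$$
For Huber parameter $\kappa>0$ we have $\psi_i(x)=|\tau_i-\mathbf 1_{x<0}|\max\{-1,\min\{1,x/\kappa\}\}$, where a factor $\kappa$ has been absorbed in the step size. For $\kappa=0$ we have $\psi_i(x)=\tau_i-\mathbf 1_{x<0}$.

A table $\theta^\circ$ *traps* the online algorithm if for all $\delta,\omega>0$ there is $c>0$ such that, for any exploration,
$$\|\theta_0-\theta^\circ\|\le c,\quad\kappa\le c,\quad\sum_t\alpha_t^2\le c\quad\Longrightarrow\quad\mathbb P\Big(\sup_t\|\theta_t-\theta^\circ\|\le\delta\Big)\ge1-\omega.$$
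These step sizes can satisfy the Robbins-Monro conditions.

The squared horizon comes from a feedback loop. Suppose that in a deterministic MDP the critics' means differ by $D$. The mixture treats this disagreement as randomness of the return. Each backup can move the two extreme atoms outwards by $D/2$, so the atoms spread over a width $W\approx GD$. Projecting such a distribution can change its mean by $W/(2m)$ in either direction. If the critics select different actions, these errors can accumulate to $D\approx GW/m$. The loop has gain $G^2/m$. We now show that this heuristic gives the correct constant.

## 3 Quantile ADDQ in deterministic environments

We begin with the positive result. Its assumption on the weights is the analogue of the one in the categorical theorem. All proofs are in the appendix.

**Theorem 1.** *Run the fitted iteration in a deterministic MDP, with any initial table, any tie-breaking, and any weights satisfying $\|\beta_n^A-\beta_n^B\|\to0$. All atoms at $(s,a)$ converge to $Q^*(s,a)$ if one of the following holds:*

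*(i) $m>G^2+2G\log_2(2m)$;*

*(ii) all weights belong to $\{0,1\}$;*

*(iii) the averaged variant is used.*

*In each case there is no spurious equilibrium.*

Part (ii) covers both algorithms between which ADDQ interpolates, for every $m$. The mixture behaves differently.

**Theorem 2.** *Suppose $2\le m\le G^2-G^{3/2}\sqrt{\ln(2m)}$. In the two-room MDP with mixture targets, the LTV rule has an equilibrium $\theta^\circ$ with the following properties.*

*(i) Critic $X$ strictly prefers $a_X$ in both states, and $\frac12(Q^A+Q^B)=Q^*-G$ at every pair.*

*(ii) For every $\delta>0$ there is $c>0$ such that, if $\|\theta_0-\theta^\circ\|$, $\kappa$ and all step sizes are at most $c$, every run of the online algorithm stays within $\delta$ of $\theta^\circ$ forever.*

*(iii) There are deterministic weights $\beta_n^A,\beta_n^B\to1/2$ for which the fitted iteration converges geometrically to $\theta^\circ$ from a neighbourhood, whichever minimisers it chooses.*

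**Corollary 3.** *Let $m^*(\gamma)$ be the largest $m$ for which some deterministic MDP has a spurious equilibrium with mixture targets. For the LTV rule, and also when all weights are allowed, as $\gamma\to1$,*
$$H^2-O\big(H^{3/2}\sqrt{\log H}\big)\le m^*(\gamma)\le H^2+O(H\log H).$$

This follows by solving the inequalities for $m$ in the two theorems.

The value error can also change decisions. After adding two states, the greedy policy for $Q^A+Q^B$ earns $1$ where $G$ is available, and (ii) remains true (Appendix C, Step 5).

The online algorithm is unchanged if rewards, atoms, $\kappa$ and step sizes are scaled together. Hence (ii) also covers $\kappa=1$ and any bounded step sizes if the rewards are scaled up enough. Under the conditions of (ii) on $\kappa$ and the step sizes, a random initialisation with full support fails with positive probability.

## 4 Quantile ADDQ in stochastic environments

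With random returns some projection error is to be expected, and the question is how strongly it is amplified.

**Theorem 4.** *The following statements hold both for mixture targets and for the averaged variant.*

*(i) In every MDP, if all weights are at least $\beta$ and $\|\beta_n^A-\beta_n^B\|\to0$, the fitted iteration satisfies*
$$\limsup_n\|Q_n^X-Q^*\|\le\min\Big\{2H,\ \frac{H^2}m+2(1-\beta)\frac{H^3}m\Big\}.$$
*In particular, this bounds the error of every equilibrium with such weights.*

*(ii) There are absolute constants $c,C>0$ with the following property. Use a constant weight $\beta\in[0,1)$, or use the LTV rule and put $\beta=3/4$. If $H\ge C/(1-\beta)$ and $m\ge CH/(1-\beta)$, then some MDP with nine states and at most three actions per state has an equilibrium at which*
$$\|Q^X-Q^*\|\ge c(1-\beta)\min\Big\{H,\frac{H^3}m\Big\},\qquad X=A,B.$$
*The same lower bound holds for the loss of both greedy policies at one state. All target quantiles at this equilibrium are unique. It attracts the fitted iteration geometrically from a neighbourhood, and it traps the online algorithm.*

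Part (i) is a routine combination of the known projection bound with the argument of van Hasselt, 2010. The new statement is that its additional factor $H$ is attained. In the range of (ii), with a constant weight and $m\ge H^2$, the bounds match in $H$, $m$ and $1-\beta$. For example, with $m\approx H^2$ atoms quantile Q-learning has equilibrium error $O(1)$, while the LTV rule can have error of order $H$.

## 5 Summary and limitations

The categorical convergence theorem for ADDQ does not extend to quantile mixtures, even in a deterministic MDP with two states. Excluding spurious equilibria in all deterministic MDPs takes $(1+o(1))H^2$ atoms, if at least two are used. Averaging atoms removes this requirement, but it does not remove the additional horizon factor in stochastic MDPs.

Our upper bounds concern equilibria and the fitted iteration for the quantile loss without Huber smoothing. We do not prove global convergence of the online algorithm above the threshold. The lower bounds hold on open sets of initial tables and do not say how often a particular initialisation reaches them.

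Theorem 2(i) and (ii) use that an even mixture of two $m$-atom distributions typically has non-unique $\tau_i$-quantiles. Theorem 2(iii) and Theorem 4(ii) do not depend on a choice of quantiles. The constants in Theorem 4(ii) are not optimised, and we make no claim about neural networks.

## References

Birr, M., M. Bîrsan, and L. Döring (2024). "Adaptive Distributional Double Q-learning". In: *European Workshop on Reinforcement Learning*.

Dabney, W., M. Rowland, M. G. Bellemare, and R. Munos (2018). "Distributional Reinforcement Learning with Quantile Regression". In: *AAAI*.

"Distributional Reinforcement Learning via Bellman-Closed Statistics" (2026). arXiv:2612.18265.

Döring, L., B. Wille, M. Birr, M. Bîrsan, and M. Slowik (2025). "ADDQ: Adaptive Distributional Double Q-Learning". In: *ICML*. arXiv:2506.19478.

Karnin, Z., K. Lang, and E. Liberty (2016). "Optimal Quantile Approximation in Streams". In: *FOCS*.

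Lyle, C., M. G. Bellemare, and P. S. Castro (2019). "A Comparative Analysis of Expected and Distributional Reinforcement Learning". In: *AAAI*.

Munro, J. I. and M. S. Paterson (1980). "Selection and Sorting with Limited Storage". In: *Theoretical Computer Science* 12.

Ren, Z. et al. (2021). "On the Estimation Bias in Double Q-Learning". In: *NeurIPS*. arXiv:2109.14419.

Rowland, M., Y. Tang, et al. (2023). "The Statistical Benefits of Quantile Temporal-Difference Learning for Value Estimation". In: *ICML*. arXiv:2305.18388.

Rowland, M., R. Munos, et al. (2024). "An Analysis of Quantile Temporal-Difference Learning". In: *Journal of Machine Learning Research* 25. arXiv:2301.04462.

van Hasselt, H. (2010). "Double Q-learning". In: *NeurIPS*.

Xiong, H., L. Zhao, Y. Liang, and W. Zhang (2020). "Finite-Time Analysis for Double Q-learning". In: *NeurIPS*.

Zhang, Z., Z. Pan, and M. J. Kochenderfer (2017). "Weighted Double Q-learning". In: *IJCAI*.

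Zhao, L., H. Xiong, and Y. Liang (2021). "Faster Non-asymptotic Convergence for Double Q-learning". In: *NeurIPS*.

## A Projection and stability

The first lemma collects standard properties of the quantile projection (compare Dabney et al., 2018 and Rowland et al., 2024). We write $\mathbb E[\nu]$ for the mean of $\nu$.

**Lemma 5.** *Let $x\in\Pi(\nu)$.*

*(i) The vector $x$ is sorted, and $|\#\{i:x_i\in I\}-m\nu(I)|\le\frac12$ for every half-line $I$.*

*(ii) If $\nu$ is supported in a closed interval of length $W$, then so is $\eta_x$, and $|\bar x-\mathbb E[\nu]|\le W/(2m)$.*

*(iii) Suppose $\nu$ and $\nu^\circ$ can be coupled at distance at most $d$. Then their least $\tau_i$-quantiles differ by at most $d$. If $\Pi(\nu^\circ)=\{x^\circ\}$, then $\|x-x^\circ\|\le d$.*

*Proof.* If $x_{i+1}<x_i$, the definition of $\Pi$ gives $\tau_{i+1}\le\tau_i$, which is false. If exactly $j$ atoms lie in $I=(-\infty,t]$, the same definition gives $j-\frac12\le m\nu(I)\le j+\frac12$. Limits and complements give the other half-lines.

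Part (ii) follows from (i) and
$$\bar x-\mathbb E[\nu]=\frac1m\int_{\mathbb R}\big(\#\{i:x_i>t\}-m\nu((t,\infty))\big)\,dt.\tag{2}$$

For (iii), the coupling gives $\nu^\circ((-\infty,x_i+d])\ge\tau_i\ge\nu^\circ((-\infty,x_i-d))$. So the least $\tau_i$-quantile of $\nu^\circ$ is at most $x_i+d$, and the greatest is at least $x_i-d$. This proves the second claim. Exchanging $\nu$ and $\nu^\circ$ proves the first. □

If two tables are at distance $\delta$ and we use the same selected actions and weights for both, their targets can be coupled at distance at most $\gamma\delta$. This holds in both variants.

Call an equilibrium $\theta^\circ$ *robust* if it still satisfies the equilibrium conditions when the selected actions and weights are computed from any table in some neighbourhood of $\theta^\circ$.

**Lemma 6.** *A robust equilibrium traps the online algorithm. In a deterministic MDP, $\sup_t\alpha_t\le c$ suffices and the conclusion holds for every run. If the target quantiles at $\theta^\circ$ are unique for all the selected actions and weights above, then the fitted iteration converges geometrically to $\theta^\circ$ from a neighbourhood.*

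*Proof.* The last claim holds because Lemma 5(iii) gives $\|\theta_{n+1}-\theta^\circ\|\le\gamma\|\theta_n-\theta^\circ\|$.

For the others, take $\delta$ so small that the closed $\delta$-ball lies in the neighbourhood. Put $b=(1-\gamma)\delta/4$, and assume $\|\theta_0-\theta^\circ\|\le\gamma\delta$, $\kappa\le b$ and $\alpha_t\le b$.

Split each update into its conditional mean and a martingale increment, conditioning also on the chosen pair, critic and step size. Let $M_t$ be the resulting martingale in the space of tables. If $\sum_t\alpha_t^2\le c$, then $|\psi_i|\le1$ and Doob's inequality give
$$\mathbb P\big(\sup_t\|M_t\|_2>b\big)\le mc/b^2.$$
In a deterministic MDP $M_t=0$. We show that the ball is never left on the event $\sup_t\|M_t\|_2\le b$.

Suppose the table is in the ball and an atom satisfies $\theta_i>\theta_i^\circ+\gamma\delta+b$. By robustness and the coupling, its target puts mass at least $\tau_i$ strictly below $\theta_i-\kappa$. There $\psi_i=-(1-\tau_i)$, and elsewhere $\psi_i\le\tau_i$. The mean update of this atom is therefore nonpositive.

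Now suppose that the first exit from the ball is an upward exit of this atom. Consider the last earlier time at which the atom was at most $\theta_i^\circ+\gamma\delta+b$. The next step adds at most $b$. All later steps up to the exit have nonpositive mean, and their martingale increments add up to at most $2b$. So at the exit the atom is at most $\theta_i^\circ+\gamma\delta+4b=\theta_i^\circ+\delta$, a contradiction. Downward exits are symmetric. Choosing $c$ small completes the proof. □

## B Proofs of the upper bounds

The heuristic in Section 2 let an extreme atom gain $D/2$ on the mean per backup. With unequal mixture weights the gain can be larger, but only if several atoms are far out. The following potential accounts for this. For $d>0$ let
$$\Phi(x)=\max_{1\le k\le m}\big(x_{[k]}+d\log_2k\big),$$
where $x_{[k]}$ is the $k$-th largest coordinate.

**Lemma 7.** *Suppose $\Phi(x)\le c_1$, $\Phi(y)\le c_2$ and $|c_1-c_2|\le d$. For $w\in[0,1]$ and $z\in\Pi(w\eta_x+(1-w)\eta_y)$,*
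$$\Phi(z)\le wc_1+(1-w)c_2+d/2.$$

*Proof.* By scaling and symmetry assume $d=1$ and $c_1\ge c_2$. Let $c$ be the claimed bound. Then
$$a:=c_1-c\le\tfrac12-w,\qquad c-c_2\ge\tfrac12.$$
Suppose $z_{[k]}+\log_2k>c$ for some $k$, and put $t=z_{[k]}$, so that $2^{c-t}<k$. Let $N_x,N_y$ count the coordinates of $x,y$ that are at least $t$. The definition of $\Phi$ gives $N_x\le2^{c_1-t}$ and $N_y\le2^{c_2-t}$. Together with Lemma 5(i),
$$N_x<k2^a,\qquad N_y<k2^{-1/2},\qquad wN_x+(1-w)N_y\ge k-\tfrac12.\tag{3}$$

In particular $N_y\le k-1$. If $a\le0$, then also $N_x\le k-1$, contradicting (3). Thus $a>0$ and $w<1/2$. Now $N_x\le k$ also contradicts (3). Hence $N_x\ge k+1$, and so $k(2^a-1)>1$. Using (3) again,
$$(1-w)(1-2^{-1/2})\le w(2^a-1)+\frac1{2k}<\big(w+\tfrac12\big)(2^a-1).$$
Convexity gives $2^a-1\le2a(\sqrt2-1)\le(1-2w)(\sqrt2-1)$. It follows that $\sqrt2(1-w)<1-4w^2$. This is impossible, since $1-4w^2\le\frac54-2w\le\frac54(1-w)$. □

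*Proof of Theorem 1 and Theorem 4(i).* **Step 1: The means.** By Lemma 5(ii), $\|\theta_{n+1}\|\le1+\gamma\|\theta_n\|$. So the tables are bounded and $\limsup_n\|\theta_n\|\le H$. Define
$$D_n=\|Q_n^A-Q_n^B\|,\quad E_n=\max_X\|Q_n^X-Q^*\|,\quad e_n=\max_{X,s,a}\big|Q_{n+1}^X(s,a)-\mathbb E[\hat\eta_n^X(s,a)]\big|.$$
We drop the index to denote the limit superior.

Fix a next state, and let $a^*,b^*$ be the actions selected there by $A,B$. The two maxima satisfy $|Q_n^A(a^*)-Q_n^B(b^*)|\le D_n$. Moreover
$$Q_n^B(a^*)-Q_n^A(b^*)\le Q_n^B(b^*)-Q_n^A(b^*)\le D_n,$$
and the opposite difference is bounded in the same way. With equal weights, the two means in (1) therefore differ by at most $D_n$. Also, the mean in (1) is within $(1-\beta)D_n$ of $\max_{a'}Q_n^X(a')$, where $\beta\ge0$ is a lower bound on the weights. Thus
$$D_{n+1}\le\gamma(1+\|\beta_n^A-\beta_n^B\|)D_n+2e_n,\qquad E_{n+1}\le\gamma E_n+\gamma(1-\beta)D_n+e_n.$$
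Taking limits superior,
$$D\le2He,\qquad E\le He+(1-\beta)GD.\tag{4}$$
Lemma 5(ii) gives $e\le H/m$, and trivially $E\le2H$. This proves Theorem 4(i).

**Step 2: The exact cases.** From now on the MDP is deterministic. In cases (ii) and (iii) of Theorem 1, each target has the form $\eta_y$ with $y\in\mathbb R^m$. By Lemma 5(i) the projection reproduces it. Thus $e=0$, and (4) gives $E=0$. The largest diameter of a single vector $\theta_n^X(s,a)$ contracts by $\gamma$ in each step, so all atoms converge.

**Step 3: The width.** For case (i), let $W_n$ be the largest diameter of the $2m$ atoms that the two critics hold at one pair, and let $W=\limsup_nW_n$. Then $e_n\le\gamma W_n/(2m)$, and (4) gives
$$D\le GW/m.\tag{5}$$
Fix $d>D$, use it in $\Phi$, and put $K_n=\max_{X,s,a}\big(\Phi(\theta_n^X(s,a))-Q_n^X(s,a)\big)$.

Every new vector has the form $r+\gamma z$. Here $z\in\Pi(w\eta_x+(1-w)\eta_y)$, and $x,y$ are the two critics' vectors at one pair. For large $n$ we can apply Lemma 7 with $c_1=\bar x+K_n$ and $c_2=\bar y+K_n$. With Lemma 5(ii) it yields
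$$\Phi(z)-\bar z\le K_n+\frac d2+\frac{W_n}{2m}.$$
Since $\Phi(r+\gamma z)\le r+\gamma\Phi(z)+(1-\gamma)d\log_2m$, we obtain
$$K_{n+1}\le\gamma\Big(K_n+\frac d2+\frac{W_n}{2m}\Big)+(1-\gamma)d\log_2m,$$
and hence
$$\limsup_nK_n\le G\Big(\frac d2+\frac W{2m}\Big)+d\log_2m.$$
This bounds the limiting distance from a critic's mean to its largest atom. Because $\tau_{m+1-i}=1-\tau_i$, reflection gives the same bound for the smallest atom. The two means are eventually at most $d$ apart, so
$$W\le d(1+G+2\log_2m)+GW/m.$$
Let $d\downarrow D$ and insert (5):
$$W\le\frac{G^2+2G\log_2(2m)}m\,W.$$
Under (i) this forces $W=0$. Then $e=D=E=0$, and all atoms converge to $Q^*$. Finally, an equilibrium is a constant run of the fitted iteration, so it cannot be spurious. □

## C Proof for the two-room MDP

We pool $2m$ atoms and give those of even rank to one critic and those of odd rank to the other. Keeping every second point is the compaction step of quantile sketches (Munro and Paterson, 1980; Karnin et al., 2016). Here we need a configuration that reproduces itself under this step.

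*Proof of Theorem 2.* **Step 1: A self-reproducing configuration.** On sorted vectors in $[-H,H]^{2m-2}$ consider
$$y\mapsto\operatorname{sort}(\gamma y_1+1,\ \gamma y_2-1,\ \dots,\ \gamma y_{2m-3}+1,\ \gamma y_{2m-2}-1).$$
Sorting is nonexpansive, so this is a $\gamma$-contraction. Let $y$ be its fixed point. Put $z=(-H,y,H)\in\mathbb R^{2m}$ and
$$h_i=1+\gamma z_{2i},\qquad l_i=-1+\gamma z_{2i-1},\qquad i=1,\dots,m.$$
Since $1+\gamma H=H$, the coordinates of $h$ and $l$ together are exactly those of $z$. Taking means gives $\bar h+\bar l=\gamma(\bar h+\bar l)$, so $\bar h+\bar l=0$.

**Step 2: The inner atoms are concentrated.** Let $F(\xi)=\sum_je^{\xi y_j}$. For every real $\xi$, the fixed point equation and $y_{2i-1}\le y_{2i}$ give
$$F(\xi)=\cosh(\xi)F(\gamma\xi)+\sinh(\xi)\sum_{i=1}^{m-1}\big(e^{\gamma\xi y_{2i-1}}-e^{\gamma\xi y_{2i}}\big)\le e^{\xi^2/2}F(\gamma\xi).$$
Iterating, $F(\xi)\le2m\exp\big(\xi^2/(2(1-\gamma^2))\big)$. Optimising over $\xi$ shows that
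$$|y_j|\le\varrho:=\sqrt{\frac{2\ln(2m)}{1-\gamma^2}}.$$
The gaps $z_{2i+1}-z_{2i}$ all lie between inner atoms, so they add up to at most $2\varrho$. Therefore
$$\bar h-\bar l=2+\frac\gamma m\sum_{i=1}^m(z_{2i}-z_{2i-1})\ge2+\frac{2\gamma(H-\varrho)}m.$$
We have $(\varrho/H)^2=2\ln(2m)/(2G+1)<\ln(2m)/G$. The assumption on $m$ thus gives $m<\gamma^2H(H-\varrho)$. Hence $\varrho<H$ and
$$\gamma(\bar h-\bar l)>2\gamma+2/H=2.\tag{6}$$

**Step 3: The equilibrium.** Define $\theta^\circ$ by
$$\theta^X(s,a_X)=r(s,a_X)+\gamma h,\qquad\theta^X(s,a_{X'})=r(s,a_{X'})+\gamma l.$$
The two rewards in a state differ by $2$. By (6), critic $X$ strictly prefers $a_X$ in both states.

At every pair the critics' average LTV is $\frac{\gamma^2}2(\mathrm{LTV}(h)+\mathrm{LTV}(l))$. This is positive because $h_{m-1}\le1+\gamma\varrho<H=h_m$. All ratios equal $1$, so the LTV rule returns $1/2$ on a neighbourhood of $\theta^\circ$.

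If $(s,a)$ leads to $s'$, the target of critic $X$ is therefore uniform on the points
$$r(s,a)+\gamma\big(r(s',a_X)+\gamma z_j\big),\qquad j=1,\dots,2m.$$
Its $\tau_i$-quantiles form the closed interval between the points with $j=2i-1$ and $j=2i$.

- If $a=a_X$, then $r(s',a_X)=1$, and the upper endpoint is $r(s,a)+\gamma h_i$.
- If $a=a_{X'}$, then $r(s',a_X)=-1$, and the lower endpoint is $r(s,a)+\gamma l_i$.

Thus $\theta^\circ$ is a robust equilibrium, and Lemma 6 gives (ii). Since $\bar h+\bar l=0$, we have $\frac12(Q^A+Q^B)=r$, whereas $Q^*=r+G$. This proves (i).

**Step 4: Unique quantiles.** Choose $0<\chi_n<1/(2m)$ with $\chi_n\to0$, and put
$$\beta_n^X(s,a_X)=\tfrac12+\chi_n,\qquad\beta_n^X(s,a_{X'})=\tfrac12-\chi_n.$$
Up to the affine map in Step 3, the targets at $\theta^\circ$ have distribution functions
$$\tfrac12(F_h+F_l)\mp\chi_n(F_l-F_h),$$
where $F_h,F_l$ are the distribution functions of $\eta_h,\eta_l$. Since $l\le h$, we have $0\le F_l-F_h\le1$. The first term is a multiple of $1/(2m)$. Where it equals $\tau_i$, parity forces $F_l>F_h$.

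So the $\tau_i$-quantile is unique. It is $z_{2i}$ for the weight $\frac12+\chi_n$ and $z_{2i-1}$ for the weight $\frac12-\chi_n$. These are the endpoints used in Step 3. The selected actions are constant near $\theta^\circ$, so there Lemma 5(iii) gives $\|\theta_{n+1}-\theta^\circ\|\le\gamma\|\theta_n-\theta^\circ\|$. This proves (iii).

**Step 5: The loss of the greedy policy.** Add a start state with six actions. Five pay $0$ and lead to $s_A$. For these, give critics $A$ and $B$ the atoms $\gamma h$ and $\gamma l$. The sixth pays $1$ and leads to an absorbing state with reward $0$. Give this action and the absorbing state their exact atoms.

The first five actions have LTV ratio $6/5$, so their weight is $1/2$ near this table. The weights at the other new pairs do not affect their targets. The extended table is therefore a robust equilibrium. The average of the critics values the first five actions at $0$ and the sixth at $1$, while the true values are $G$ and $1$. □

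## D Proof of the stochastic lower bound

Here rare transitions maintain a cluster of high atoms. One critic has the size of this cluster rounded up, and the other has it rounded down.

*Proof of Theorem 4(ii).* **Step 1: The MDP.** Take $C=10^5$ and put
$$\epsilon=\tfrac1{100},\qquad k=\lfloor\epsilon H\rfloor,\qquad u=H/m,\qquad\rho=\epsilon\min\{1,uk\}.$$
Choose $p\in\big(\frac1{2k},\frac1{2k-2}\big)$ outside a finite set specified in Step 5. Put $q=1-p$ and $g=\gamma q$. The assumptions give $k\ge500/(1-\beta)$ and $u\le(1-\beta)/500$, and hence
$$u\le\frac{(1-\beta)\rho}5,\qquad p\le1-g\le\frac1k\le\epsilon,\qquad(1-g)\rho\le\epsilon u.\tag{7}$$

A *box* of value $v$ is an absorbing state with one action and reward $(1-\gamma)v$. There are boxes of values $H,0,-H$. There are also four inner states $U_A,U_B,V_A,V_B$, arranged in layers $U$ and $V$. We write $L'$ for the layer other than $L$.

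Each inner state has actions $a_A,a_B$, and we call the resulting pairs *inner pairs*. In a state with index $X$, action $a_X$ *stays* and action $a_{X'}$ *switches*. Put $\iota=0$ for the staying pairs in layer $U$, and $\iota=1$ for all other inner pairs. From layer $L$, action $a_X$ leads

- to the state with index $X$ in layer $L'$, with probability $q$;
- to the box of value $H$, with probability $\iota/m$;
- to the box of value $0$, with probability $p-\iota/m$.

Its reward is
$$r=-\iota\gamma u-\rho_L\mathbf 1_{\text{switch}}\in[-3\epsilon,0],\qquad\rho_U=\rho,\quad\rho_V=\rho+u/2.$$
Each inner state also has a *gamble* action. It pays $0$ and leads to the box $H$ with probability $1/\pi$, and to the box $-H$ otherwise.

The term $-\iota\gamma u$ cancels the expected discounted value of reaching the box $H$, and the gamble has negative value. Thus the inner states have optimal value $0$, and $Q^*=-\rho_L\mathbf 1_{\text{switch}}$ on inner pairs.

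**Step 2: A fixed point for frozen choices.** Let critic $X$ select $a_X$ in every inner state, use the weight $\beta$, and take least quantiles. By Lemma 5(iii) this defines a $\gamma$-contraction on sorted tables. Its fixed point $\theta^\circ$ is unique. It is therefore invariant under exchanging $A$ and $B$ in critics, states and actions. Its atoms in the boxes are exact.

We claim that at each inner pair both critics have $N=k-1+\iota$ *high* atoms, and that their other atoms lie in $[-3\epsilon H,0]$. Here high means that, for $j\le N$, the $j$-th largest atom lies in
$$[H-4j,\,H]\ \text{ in layer }U,\qquad[H-4j+2,\,H]\ \text{ in layer }V.\tag{8}$$
Together with exact atoms in the boxes, these conditions define a nonempty closed set. It suffices to show that the contraction preserves it.

The map $x\mapsto r+\gamma x$ preserves $[-3\epsilon H,0]$. It lowers a point of $[0,H]$ by between $0$ and $2$. In both variants the target is thus supported in
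$$[-3\epsilon H,0]\cup[(1-5\epsilon)H,H].$$
Its mass in the upper interval is $(qN'+\iota)/m$, where $N'$ is the number of high atoms at the selected next pair. The case $N'=k-1$ occurs only when the current pair is in layer $V$, where $\iota=1$. Hence
$$N-(qN'+\iota)=\begin{cases}p(k-1)\in(\frac12-p,\frac12)&\text{if }N'=k-1,\\[2pt] pk-1\in(-\frac12,-\frac12+p)&\text{if }N'=k.\end{cases}\tag{9}$$
Least quantiles lie in the support. By Lemma 5(i), exactly $N$ of them lie in the upper interval.

It remains to check (8).

- In layer $V$, for $j\le k$, the mass at or above $H-4j+2$ is at least $(1+q(j-1))/m$. It comes from the box $H$ and the top $j-1$ atoms of the next pair.
- In layer $U$, for $j\le N$, the mass at or above $H-4j$ is at least $(qj+\iota)/m$.

Both masses exceed $(j-\frac12)/m$, so Lemma 5(i) gives (8). The claim follows.

**Step 3: The frozen choices are greedy.** Call critic $X$ the *owner* of an inner pair $(s,a_X)$. At the next inner state the owner stays and the other critic switches. So the first case of (9) applies exactly to the owner at pairs in layer $V$. Put $\sigma=1$ in that case and $\sigma=-1$ otherwise.

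The integrand in (2) is within $p$ of $\sigma/2$ on $[0,(1-5\epsilon)H)$, and within $1$ of $\sigma/2$ on the rest of $[0,H]$. Its absolute value is at most $1/2$ on $[-3\epsilon H,0)$, and it vanishes elsewhere. The projection therefore changes the mean by $\sigma u/2$, up to an error of at most
$$\zeta:=8\epsilon u.$$

By symmetry, $\beta Q^{\rm owner}+(1-\beta)Q^{\rm other}$ takes one value $M_L$ on the staying pairs of layer $L$, and one value $M_L-\Delta_L$ on its switching pairs. Write $\pm\zeta$ for an error of absolute value at most $\zeta$. At every inner pair of layer $L$,
$$\begin{aligned}Q^{\rm owner}&=Q^*+gM_{L'}-u/2+u\mathbf 1_{L=V}\pm\zeta,\\ Q^{\rm other}&=Q^*+g(M_{L'}-\Delta_{L'})-u/2\pm\zeta.\end{aligned}\tag{10}$$
Comparing staying and switching pairs gives $|\Delta_L-\rho_L|\le2\zeta$. In particular $\Delta_L>0$. For a state $s$ in layer $L$, (10) and (7) now give
$$\begin{aligned}Q^X(s,a_X)-Q^X(s,a_{X'})&\ge-\rho_L+g\rho_{L'}+u\mathbf 1_{L=V}-4\zeta\\&\ge gu/2-(1-g)\rho-4\zeta\\&\ge(0.495-0.01-0.32)\,u>0.\end{aligned}$$

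At a gamble pair, between $m/4$ and $m/3$ atoms equal $G$ and the rest equal $-G$. Its estimated value is at most $-G/3$, whereas inner pairs have estimated value at least $-3\epsilon H$. So $a_X$ is the unique greedy action of critic $X$ in every inner state.

**Step 4: The error.** Apply (10) to a staying pair. Since $u/2+3\zeta\le u$, (7) gives
$$M_L\le gM_{L'}-g(1-\beta)\rho+u\le gM_{L'}-\tfrac34(1-\beta)\rho.$$
As $1-g\le1/k$, it follows that $\max_LM_L\le-\frac34(1-\beta)\rho k$. By (10), both critics satisfy at every inner pair
$$Q^X-Q^*\le g\max_LM_L+u\le-\Lambda,\qquad\Lambda:=\tfrac12(1-\beta)\rho k.$$
Because $k\ge\epsilon H/2$,
$$\Lambda\ge\frac{\epsilon^3}8(1-\beta)\min\{H,H^3/m\}.$$

Add a box of value $v=-\Lambda/2$ and a start state with three actions. The first is a copy of $(U_A,a_A)$, and the second is a gamble. The third pays $(1-\gamma)v$ and leads to the new box. Extend $\theta^\circ$ by copying the atoms for the first two actions and using exact atoms for the third and for the new box.

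The start state has optimal value $0$. Since $v>\max\{-\Lambda,-G/3\}$, both critics choose the third action and lose $\Lambda/2$. This gives the stated bounds with $c=\epsilon^3/16$, in an MDP with nine states.

**Step 5: Weights, uniqueness and stability.** A gamble pair has LTV at least $G^2$. At an inner pair the median atom is not high, and $k/m\le\epsilon^2$, so the LTV is at most
$$(3\epsilon H)^2+\frac{2k}m(2H)^2\le17\epsilon^2H^2.$$
The ratios at the inner pairs and at the copied pair are thus at most $51\epsilon^2H^2/G^2<0.01$. Near $\theta^\circ$ the LTV rule gives these pairs the weight $3/4$. All other pairs lead only to boxes, where the critics of $\theta^\circ$ coincide, so their weights do not affect their targets. With Step 3, this shows that $\theta^\circ$ is a robust equilibrium, both for the constant weight and for the LTV rule.

The target distribution function of an inner or copied pair takes values of the form $qt+j/m$ or $1-qt-j/m$. Here $j\in\{0,1\}$, and $t$ lies in a finite set that depends only on $\beta$ and $m$. If $t=0$, such a value is a multiple of $1/m$ and differs from every $\tau_i$. If $t\ne0$, it equals some $\tau_i$ for only finitely many $p$. These are the values excluded in Step 1.

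The remaining targets are point masses or two-point laws with irrational masses. Hence all target quantiles are unique, and Lemma 6 completes the proof. □
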